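# Sharp Adaptive Minimax Estimation in Nonparametric Autoregression without Ergodicity

Claude

*Autonomous unpublished manuscript*

We determine the exact asymptotic minimax risk in Sobolev classes for the autoregression function of a recurrent process with Gaussian innovations. No stationarity, mixing or regular variation of the return times is assumed, so that unit root processes are included. The risk is given by Pinsker's formula at an explicit effective sample size. This size is equivalent to the expected number of observations in the estimation interval if and only if their actual number obeys a law of large numbers. A single estimator attains the bound without knowledge of the smoothness, the radius, the volatility or the type of recurrence. Its risk bound also holds for non-Gaussian innovations with three moments.

Key words: adaptive estimation, exact asymptotics, nonparametric autoregression, null recurrence, Pinsker's constant.

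2020 Mathematics Subject Classification: Primary 62G05; secondary 62M05, 62C20.

## 1. Introduction

This paper asks how well an autoregression function can be estimated when the observed process need not be ergodic. We measure quality by the maximal integrated squared risk over a Sobolev class, and we look for its exact asymptotic value.

The first result of this kind is due to Pinsker (1980), for a signal in Gaussian white noise. Versions for regression were proved by Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich (1996). Efromovich and Pinsker (1984) showed that the constant can be attained without knowing the class. Such sharp adaptation was later achieved for ergodic diffusions by Dalalyan (2005) and for heteroscedastic regression by Galtchouk and Pergamenshchikov (2009).

For autoregression, adaptive rates under mixing were obtained by Baraud, Comte and Viennet (2001), and the constant was found by Neumann and Thorarinsdottir (2006). The latter authors treat a stationary, geometrically ergodic process with Gaussian innovations. Their kernel estimator comes within a factor $1+\epsilon$ of Pinsker's bound. Its kernel depends on $\epsilon$ and on the smoothness, and its bandwidth also depends on the radius of the class, the volatility and the stationary density.

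Geometric ergodicity excludes the random walk and every other null recurrent model. For such processes Karlsen and Tjøstheim (2001) proved pointwise limit theorems for kernel estimators, assuming regularly varying tails of the return times. Guerre (2004) and Delattre and Gaïffas (2011) obtained pointwise results with random rates. The work closest in spirit to ours is that of Delattre and Hoffmann (2001). They discovered, in a white noise model with a random noise level, that the bound given by Pinsker's estimator can be strictly improved if the law of that level is known and nondegenerate. Delattre and Hoffmann (2002) related this model to a continuously observed null recurrent diffusion. We know of no exact minimax result for an autoregression that is not ergodic.

Our main result is as follows. Let $N_n$ be the number of lagged observations in the estimation interval. For smoothness $\beta>1/2$ and radius $L$, put $r=2\beta/(2\beta+1)$. Then the minimax risk is asymptotically

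$$
\gamma(\beta)L^{1-r}\Big(\frac{V_m}{n^*}\Big)^{r},\qquad \frac1{n^*}=\frac{\beta+1}{\beta}\int_0^\infty\big[E_m(1+tN_n)^{-2}\big]^{1/r}dt .
$$

Here $\gamma(\beta)$ is Pinsker's constant and $V_m$ is the noise level defined in (2.3). The only condition on the dynamics outside the interval is that the process returns to it. Without this condition no consistent estimator exists.

In general $n^*$ is equivalent neither to $E_mN_n$ nor to the size obtained by averaging Pinsker's bound over $N_n$. The reason is that the statistician sees $N_n$, whereas the least favorable function has to be chosen beforehand. One fully data-driven estimator attains the bound for all $\beta$ and $L$, without knowing the law of $N_n$. In the geometrically ergodic case this removes both the factor $1+\epsilon$ and all prior knowledge from the result of Neumann and Thorarinsdottir.

## 2. Main Assumptions and a Blockwise Stein Estimator

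We observe $X_0,\dots,X_n$, where

$$
X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t,\qquad t\ge1. \tag{2.1}
$$

The $\varepsilon_t$ are i.i.d., independent of $X_0$, with mean zero and variance one. The target is $m$ on $I=[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(I)$. Throughout, $\beta>1/2$ is real and $r=2\beta/(2\beta+1)$.

**(A1)** (i) $E|\varepsilon_t|^3<\infty$, and $\varepsilon_t$ has a density which is bounded away from zero on compact sets.
(ii) $\sigma$ is positive and measurable, and its restriction to $I$ is continuous.

**(A2)** From every starting point outside $I$, the process enters $I$ with probability one.

Assumption (A2) does not involve the values of $m$ on $I$. Under (A2) the process visits $I$ at infinitely many times $0\le\tau_1<\tau_2<\cdots$. Put

$$
Y_k=X_{\tau_k},\qquad Z_k=X_{\tau_k+1},\qquad N_n=\max\big\{1,\#\{k:\tau_k\le n-1\}\big\},\qquad a_n=a_n(m)=E_mN_n .
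$$

Then $a_n\to\infty$, possibly very slowly.

Suppose that $|m|\le B$ on $I$. By (A1), the transition density satisfies $p_m(x,y)\ge2c$ on $I\times I$, where $c>0$ depends only on $B$, $\sigma|_I$ and the law of $\varepsilon_t$. The transition kernel $Q_m$ of the Markov chain $(Y_k)$ is absolutely continuous and inherits this lower bound. By Doeblin's theorem it has a unique invariant law, with density $\nu_m$, and

$$
\nu_m\ge c,\qquad \sup_{x\in I}\|Q_m^k(x,\cdot)-\nu_m\|_{TV}\le(1-c)^k . \tag{2.2}
$$

The noise level of the problem is

$$
V_m=\int_0^1\frac{\sigma^2(x)}{\nu_m(x)}\,dx\ \in\ \Big[\min_I\sigma^2,\ c^{-1}\max_I\sigma^2\Big]. \tag{2.3}
$$

A very remote initial state could make the risk depend mainly on the chance that $I$ has not yet been reached. The next assumption excludes this.

**(A3)** There are $\kappa\in(r,1]$ and $C_0<\infty$ such that $P_m(N_n\le xa_n)\le C_0x^\kappa$ for all $x>0$ and $n\ge1$.

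The following lemma shows that (A3) restricts only the way in which the process is started.

**Lemma 2.1.** *Assume (A1), and let $|m|\le B$ on $I$.*

*(i) If (A2) holds and $X_0$ has a bounded density vanishing outside $I$, then (A3) holds with $\kappa=1$ and with $C_0$ independent of $m$.*

*(ii) If (A2) holds, the innovations are Gaussian, and $X_0=x_0$ with $\sigma(x_0)\le\max_I\sigma$, then (A3) holds for every $\kappa<1$. The constant $C_0$ depends on $m$ only through a bound for $|m(x_0)|$. This covers every $x_0\in I$, and every real $x_0$ if $\sigma$ is constant.*

*(iii) Let $0<C_1\le\sigma\le C_2$ and $|m(x)|\le C_3|x|+C_4$ on $\mathbb R$, with $C_3<1$. Let $X_0$ have the stationary density $\pi_m$. Then (A2) holds, and $\nu_m=\pi_m/\pi_m(I)$ on $I$. Uniformly in such $m$, (A3) holds with $\kappa=1$, $\pi_m(I)$ is bounded away from zero, $a_n=n\pi_m(I)+O(1)$, and $\operatorname{var}N_n=O(n)$.*

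We turn to smoothness. For $g\in L_2(I)$ put

$$
g_j=\int_0^1g(x)e^{-2\pi ijx}dx,\qquad |g|_\beta^2=\sum_{j\in\mathbb Z}|2\pi j|^{2\beta}|g_j|^2 .
$$

Let $\mathcal W(\beta,L,B)$ be the set of measurable $m:\mathbb R\to\mathbb R$ whose restriction to $I$ is continuous, bounded by $B$ in absolute value, and of the form

$$
m=P+g,\qquad P\text{ a polynomial of degree at most }B,\qquad |g|_\beta^2\le L. \tag{2.4}
$$

For integer $\beta\le B$, this class contains every $m$ in the usual nonperiodic Sobolev ball $\int_0^1(m^{(\beta)})^2\le L$ with $|m|\le B$ on $I$. Indeed, choose $P$ of degree at most $\beta$ such that $g^{(l)}(0)=g^{(l)}(1)$ for $l<\beta$. Then $g^{(\beta)}$ equals $m^{(\beta)}$ minus its mean, so $|g|^2_\beta\le L$.

We now define the estimator. Let $K=\lfloor N_n/2\rfloor$, and put $\widehat m_n=0$ if $K<3$. Otherwise let $\ell=\log K$, and let $J$ be the power of two in $[\sqrt K,2\sqrt K)$. Divide $I$ into equal bins $I_1,\dots,I_J$. Let $\widetilde Z_k$ be the point of $[-K^{1/4},K^{1/4}]$ nearest to $Z_k$.

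On $I_i$, define $\bar m^{(1)}$ as the average of those $\widetilde Z_k$ with $k\le K$ and $Y_k\in I_i$, an empty average being zero. Define $\bar m^{(2)}$ in the same way from $K<k\le2K$, and put

$$
\bar m=\tfrac12(\bar m^{(1)}+\bar m^{(2)}),\qquad \Delta=\tfrac12(\bar m^{(1)}-\bar m^{(2)}).
$$

Next let $j_b=\lceil\exp\sqrt{b-1}\,\rceil$ for $b\ge1$. This sequence is strictly increasing, and $j_{b+1}/j_b\to1$. Let $H_b$ be spanned by $\cos2\pi jx$ and $\sin2\pi jx$ for $j_b\le j<j_{b+1}$. Its dimension is $d_b=2(j_{b+1}-j_b)$. Put $b^*=\lceil\ell^2\rceil$, and let $H_0$ be the orthogonal complement of $H_1\oplus\dots\oplus H_{b^*}$.

Write $\Pi_b$ for the projection onto $H_b$. For $0\le b\le b^*$, let $U_b$ be the image under $\Pi_b$ of the polynomials of degree at most $\ell$. Let $\Pi_U$ project onto $U=U_0\oplus\dots\oplus U_{b^*}$, and let $\Pi_b'$ project onto $H_b\ominus U_b$. The estimator is

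$$
\widehat m_n=\Pi_U\bar m+\sum_{b=1}^{b^*}\Big(1-\frac{\|\Pi_b'\Delta\|^2+t_b}{\|\Pi_b'\bar m\|^2}\Big)_+\Pi_b'\bar m,\qquad t_b=\frac{\ell^4\sqrt{d_b}}{K}, \tag{2.5}
$$

where a summand is zero if $\Pi_b'\bar m=0$. It depends on the data only.

**Remark 2.1.** Shrinkage in slowly growing blocks goes back to Efromovich and Pinsker (1984). For the penalized Stein form see Cavalier and Tsybakov (2001). The use of polynomials to repair a trigonometric series at the boundary follows Eubank and Speckman (1990). In (2.5), the difference $\Delta$ measures the noise in each block, so neither $\sigma$ nor $\nu_m$ has to be estimated. The powers of $\ell$ are chosen for the asymptotic argument and are not meant as practical tuning.

## 3. Asymptotic Behavior of the Estimator

The sample size $N_n$ need not concentrate, and it depends on the innovations. We therefore cannot condition on it. Instead we bound the loss itself, outside events so rare that they can be summed over all sample sizes.

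**Theorem 3.1.** *Assume (A1) and (A2), with an arbitrary initial law. Let $m\in\mathcal W(\beta,L,B)$, and put $A_b=\|\Pi_bg\|^2$ with $g$ from (2.4). There are numbers $\eta_K\to0$ and events $\Omega_K$, with $P_m(\Omega_K^c)=O(K^{-\lambda})$ for every $\lambda$, such that for all $n$*

$$
\|\widehat m_n-m\|^2\le\sum_{b\ge1}\frac{A_b}{1+N_nA_b/(d_bV_m)}+\eta_KN_n^{-r}\qquad\text{on }\Omega_K\cap\{\lfloor N_n/2\rfloor=K\}. \tag{3.1}
$$

*The numbers $\eta_K$ and the implied constants depend only on $\beta,L,B,\sigma|_I$ and the law of $\varepsilon_t$.*

The sum in (3.1) is the risk of the best blockwise linear filter for $g$ in white noise of level $V_m/N_n$. The numbers $A_b$ and $d_b$ do not depend on $N_n$. This allows us to take the expectation before maximizing over $m$.

## 4. Asymptotic Minimax Theory for Recurrent Processes

Let $\gamma(\beta)=(2\beta+1)^{1-r}[\beta/(\pi(\beta+1))]^r$ be Pinsker's constant. For a positive random variable $W$ with $EW^{-r}<\infty$, define

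$$
G_W(t)=E(1+tW)^{-2},\qquad \operatorname{eff}(W)=\frac{\beta}{\beta+1}\Big(\int_0^\infty G_W(t)^{1/r}dt\Big)^{-1}.
$$

The effective sample size and the efficiency bound are

$$
n^*=\operatorname{eff}(N_n)\ \text{ under }P_m,\qquad \rho_n(m)=\gamma(\beta)L^{1-r}(V_m/n^*)^r . \tag{4.1}
$$

They arise from the extremal problem in part (ii) of the next lemma.

**Lemma 4.1.** *(i) We have $\operatorname{eff}(xW)=x\operatorname{eff}(W)$ for $x>0$, and*
$$
(EW^{-r})^{-1/r}\le\operatorname{eff}(W)\le EW .
$$
*Both inequalities are strict unless $W$ is almost surely constant.*

*(ii) For $L,V>0$,*
$$
\sup\Big\{E\int_0^\infty\frac{s(u)\,du}{1+Ws(u)/V}:\ s\ge0,\ \int_0^\infty(\pi u)^{2\beta}s(u)\,du\le L\Big\}=\gamma(\beta)L^{1-r}\Big(\frac V{\operatorname{eff}(W)}\Big)^r .
$$
*The supremum is unchanged if $s$ must be continuous, have compact support in $(0,\infty)$ and satisfy the constraint strictly.*

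*(iii) Let $P(W_n\le x)\le Cx^\kappa$ for all $x>0$ and all $n$, with $\kappa\in(r,1]$. Then $\sup_nEW_n^{-r}<\infty$. If also $W_n\Rightarrow W$, then $W>0$, $EW^{-r}<\infty$ and $\operatorname{eff}(W_n)\to\operatorname{eff}(W)$.*

In particular, $\rho_n(m)$ is of exact order $a_n^{-r}$ under (A3).

We state the lower bound first. It holds locally around every recurrent model. Fix $\eta\in(0,r-1/2)$, and let

$$
\mathcal U_n(m_0)=\big\{m_0+f:\ f\in C^\infty(\mathbb R),\ \operatorname{supp}f\subset(0,1),\ |f|_\beta^2\le L,\ \|f\|_\infty\le a_n(m_0)^{-\eta}\big\}.
$$

**Theorem 4.1.** *Assume (A1) with Gaussian innovations, and let the law of $X_0$ be fixed. Let $m_0$ be measurable, be bounded on $I$ and satisfy (A2) and (A3). Then*

$$
\liminf_{n\to\infty}\ \inf_{\widetilde m_n}\ \sup_{m\in\mathcal U_n(m_0)}\frac{E_m\|\widetilde m_n-m\|^2}{\rho_n(m_0)}\ge1 .
$$

*The infimum is over all estimators based on $X_0,\dots,X_n$, including those which use $m_0,\sigma,\beta$ and $L$.*

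The upper bound does not need normality, and it is uniform over the dynamics outside $I$.

**Theorem 4.2.** *Assume (A1). There is a function $\omega$, with $\omega(a)\to0$ as $a\to\infty$, such that*

$$
E_m\|\widehat m_n-m\|^2\le\big(1+\omega(a_n(m))\big)\,\rho_n(m)
$$

*for all $n$, all initial laws and all $m\in\mathcal W(\beta,L,B)$ for which (A2) and (A3) hold. The function $\omega$ depends only on $\beta,L,B,\kappa,C_0,\sigma|_I$ and the law of $\varepsilon_t$.*

Together the two theorems give our main result.

**Corollary 4.1.** *Assume (A1) with Gaussian innovations, and let $X_0$ have a fixed law as in Lemma 2.1 (i) or (ii). Let $m_0$ be any measurable function which satisfies (A2) and agrees on $I$ with a polynomial of degree at most $B$, with $\max_I|m_0|<B$. Let $\mathcal F$ consist of all $m\in\mathcal W(\beta,L,B)$ that equal $m_0$ outside $I$. Then, for all $\beta>1/2$ and $L>0$,*

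$$
\lim_{n\to\infty}\inf_{\widetilde m_n}\sup_{m\in\mathcal F}\frac{E_m\|\widetilde m_n-m\|^2}{\rho_n(m)}=\lim_{n\to\infty}\sup_{m\in\mathcal F}\frac{E_m\|\widehat m_n-m\|^2}{\rho_n(m)}=1, \tag{4.2}
$$

*and*

$$
\inf_{\widetilde m_n}\sup_{m\in\mathcal U_n(m_0)}E_m\|\widetilde m_n-m\|^2\ \sim\ \sup_{m\in\mathcal U_n(m_0)}E_m\|\widehat m_n-m\|^2\ \sim\ \rho_n(m_0). \tag{4.3}
$$

The class $\mathcal F$ depends on $m_0$ only outside $I$, so (4.2) covers all recurrent dynamics. Dividing the risk by a quantity that depends on $m$ follows Neumann and Thorarinsdottir (2006). The next corollary says when our bound reduces to the classical one.

**Corollary 4.2.** *Assume (A1).*

*(i) Let $m$ be bounded on $I$ and satisfy (A2) and (A3). Then $n^*/a_n\to1$ if and only if $N_n/a_n\to1$ in probability.*

*(ii) For the stationary processes of Lemma 2.1 (iii), with fixed $C_1,\dots,C_4$,*
$$
\limsup_{n\to\infty}\ \sup_m\ n^{r}\Big(\int_0^1\frac{\sigma^2(x)}{\pi_m(x)}dx\Big)^{-r}E_m\|\widehat m_n-m\|^2\le\gamma(\beta)L^{1-r},
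$$
*where the supremum is over all $m\in\mathcal W(\beta,L,B)$ with $|m(x)|\le C_3|x|+C_4$.*

Part (ii) meets the lower bound in Theorem 4.1 of Neumann and Thorarinsdottir (2006) exactly. They state their growth condition for large $|x|$ only. The uniform mixing on which their upper bound rests also needs a bound on $m$ for the remaining $x$, and we have made this bound explicit.

**Remark 4.1.** Consider the unit root model $m_0(x)=x$, with $\sigma\equiv1$, $X_0=0$ and Gaussian innovations. Lebesgue measure is invariant, so $V_{m_0}=1$. Moreover $a_n\sim\sqrt{2n/\pi}$, and $N_n/\sqrt n\Rightarrow|\xi|$ with $\xi$ standard normal (Darling and Kac, 1957). The local minimax risk (4.3) is therefore equivalent to

$$
n^{-\beta/(2\beta+1)}\,\big((2\beta+1)L\big)^{1-r}\Big(\frac1\pi\int_0^\infty\big[E(1+t|\xi|)^{-2}\big]^{1/r}dt\Big)^{r}.
$$

By Lemma 4.1 (i), the constant is strictly larger than that of Pinsker's bound at sample size $E N_n$. It is strictly smaller than that of Pinsker's bound averaged over $N_n$. This is the autoregressive counterpart of the effect found by Delattre and Hoffmann (2001).

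**Remark 4.2.** Assumption (A2) cannot be dropped. Suppose it fails, with Gaussian innovations and a fixed initial law. Conditioning on the first step shows that the starting points from which $I$ is avoided forever with positive probability form a set of positive Lebesgue measure. Hence $\{X_t\notin I\text{ for all }t\ge1\}$ has positive probability. On this event the laws of the entire path under $m$ and under $m+\mathbf 1_I$ are equivalent. No estimator can then be consistent under both.

**Remark 4.3.** Theorems 4.1 and 4.2 do not assert efficiency for a given non-Gaussian innovation law. In that case likelihood methods can be expected to give a smaller constant, as they do in regression (Efromovich, 1996).

## 5. Proofs

The letter $C$ denotes constants which may change from line to line. We write $\nu(w)=\int w\nu$.

**Proof of Lemma 2.1.** We use the splitting construction of Nummelin (1978). Whenever $X_t\in I$, toss a coin with success probability $c$. On success, draw $X_{t+1}$ uniformly from $I$ and call $t+1$ a regeneration time. On failure, draw it from the density $(p_m(X_t,\cdot)-c\mathbf 1_I)/(1-c)$. The regeneration times cut the path into an initial segment and i.i.d. cycles which are independent of it. Let $D_1,D_2,\dots$ be the cycle lengths. Put $S_k=D_1+\dots+D_k$ and $\mu_n=E(D_1\wedge n)$.

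Let $T=\min\{k:S_k\ge n\}$. Since $\sum_{k\le T}(D_k\wedge n)\le2n$, Wald's identity gives $ET\le2n/\mu_n$. For any initial law, the number of regenerations in $\{1,\dots,n\}$ is at most $T$. Its mean is $c$ times the mean number of visits up to time $n-1$. Hence

$$
a_n\le1+\frac{2n}{c\mu_n}\le\frac{3n}{c\mu_n}.
$$

Let $P_*$ refer to a uniform start on $I$. Under $P_*$, time zero may be counted as a regeneration. For integer $k\ge1$, Markov's inequality applied to $\sum_{i\le k}(D_i\wedge n)$ gives

$$
P_*(N_n\le k)\le P(S_k\ge n)\le\frac{k\mu_n}n\le\frac{3k}{ca_n}. \tag{5.1}
$$

Here $a_n$ may be computed under any initial law. This proves (i).

For (ii), let $\bar\sigma=\max_I\sigma$ and $0<\sigma_1<\bar\sigma$. By continuity of $\sigma$, the density $p_*$ of $X_1$ under $P_*$ satisfies

$$
p_*(y)\ge C^{-1}e^{-(|y|+B)^2/(2\sigma_1^2)},\qquad\text{while}\qquad p_m(x_0,y)\le Ce^{-(y-m(x_0))^2/(2\bar\sigma^2)} .
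$$

Put $q=1/(1-\kappa)$, and take $\sigma_1$ so close to $\bar\sigma$ that $q/\bar\sigma^2>(q-1)/\sigma_1^2$. Then $\int p_m(x_0,y)^qp_*(y)^{1-q}dy\le C$. Apply Hölder's inequality to the event that at most $k$ of $X_1,\dots,X_{n-1}$ lie in $I$. This gives $P_m(N_n\le k)\le CP_*(N_n\le k+1)^\kappa$, and (5.1) proves (ii).

In case (iii), we have $E(|X_1|\mid X_0=x)\le C_3|x|+C_2+C_4$. Also, $p_m(x,y)$ is bounded below for $y\in I$ and $x$ in any compact set, uniformly in $m$. The first property forces infinitely many returns to a compact set, and the second then gives (A2). Harris' theorem, in the form of Hairer and Mattingly (2011), states that these drift and minorization conditions imply

$$
\|P_m(X_t\in\cdot\mid X_0=x)-\pi_m\|_{TV}\le C\varrho^t(1+|x|),
$$

where $C$ and $\varrho<1$ depend only on the constants in the two conditions.

Since $E|X_0|\le(C_2+C_4)/(1-C_3)$, it follows that $\pi_m(I)\ge1/C$ and $\operatorname{var}N_n\le Cn$. Stationarity gives $a_n=n\pi_m(I)+O(1)$. The restriction of an invariant measure to $I$ is invariant for the chain of visits, which identifies $\nu_m$. Finally, $P_m(N_n\le xa_n)$ vanishes for $x<1/n$. For $1/n\le x\le1/2$ it is at most $C/n\le Cx$ by Chebyshev's inequality, and for $x>1/2$ it is at most $2x$. $\square$

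**Proof of Theorem 3.1.** Fix a large deterministic $K$, and build (2.5) from the first $2K$ visits of the infinite path. For small $K$ we may take $\Omega_K$ empty. Write $\nu=\nu_m$, $V=V_m$, and $\nu_i=\int_{I_i}\nu\ge c/J$. Let $\mathcal G_k$ be the $\sigma$-field of the path up to time $\tau_k$.

We say that a bound holds *with high probability* (w.h.p.) if it fails with probability $O(K^{-\lambda})$ for every $\lambda$. Only polynomially many such bounds are used, and $\Omega_K$ is the event that all of them hold. All constants and $o$-terms are uniform in the sense of the theorem.

*Step 1: deviation bounds.* We use the inequality of Freedman (1975). If a martingale $S$ starts at zero and has increments bounded by $b_0$ and predictable variation $\langle S\rangle$, then

$$
P(|S_k|\ge x,\ \langle S\rangle_k\le v)\le2\exp\{-x^2/(2v+2b_0x)\}.
$$

For $x=\ell\sqrt v+\ell^2b_0$, the right side is at most $2e^{-\ell^2/2}$.

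Let $E\subset\{1,\dots,2K\}$ be an interval of integers, and let $w:I\to[0,1]$ be measurable. Conditionally on $\mathcal G_{\min E}$, w.h.p.

$$
\Big|\sum_{k\in E}w(Y_k)-|E|\nu(w)\Big|\le C\big(\ell^2\sqrt{|E|\nu(w)}+\ell^4\big). \tag{5.2}
$$

To see this, discard the first $p=\lceil\ell^2\rceil$ indices and split the others into residue classes modulo $p$. By (2.2), the variables in one class are within total variation distance $2K(1-c)^p$ of an i.i.d. sample from $\nu$. Their centered sum is therefore w.h.p. at most $\ell\sqrt{|E|\nu(w)/p}+\ell^2$ in absolute value. Summing over the classes gives (5.2).

Put $u_k=\widetilde Z_k-E(\widetilde Z_k\mid\mathcal G_k)$, which is $\mathcal G_{k+1}$-measurable. Clipping does not increase a variance, and $E(|Z_k|^3\mid\mathcal G_k)\le C$. Thus

$$
|u_k|\le2K^{1/4},\qquad E(u_k^2\mid\mathcal G_k)\le\sigma^2(Y_k),\qquad |E(\widetilde Z_k\mid\mathcal G_k)-m(Y_k)|\le CK^{-1/2}. \tag{5.3}
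$$

For $y\in I_i$ let $\psi_y=\mathbf 1_{I_i}/\nu_i$, and define the random function $M_E=\sum_{k\in E}u_k\psi_{Y_k}$. For $f\in L_2(I)$ put $[f]=\min(\|f\|_\infty,K^{1/4}\|f\|)$. By $\nu_i\ge c/J$ and the Cauchy–Schwarz inequality,

$$
|\langle\psi_y,f\rangle|\le C[f],\qquad \int\langle\psi_y,f\rangle^2\nu(y)\,dy=\sum_i\frac1{\nu_i}\Big(\int_{I_i}f\Big)^2\le\frac{\|f\|^2}c .
$$

Let $f$ be $\mathcal G_{\min E}$-measurable, and condition on this $\sigma$-field. By (5.2), the predictable variation of $\langle M_E,f\rangle$ is w.h.p. at most $C(|E|\|f\|^2+\ell^4[f]^2)$. Freedman's inequality gives, w.h.p.,

$$
|\langle M_E,f\rangle|\le C\big(\ell\sqrt{|E|}\,\|f\|+\ell^2K^{1/4}[f]\big)\le C\ell^2\sqrt K\,\|f\|. \tag{5.4}
$$

Let $\Pi$ project onto the span of $d\le CK$ nonrandom orthonormal functions bounded by $\sqrt2$. The first inequality in (5.4), applied to each of them, shows that w.h.p.

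$$
\|\Pi M_E\|^2\le C\ell^2d\,|E|\qquad\text{if }|E|\ge K^{2/3}. \tag{5.5}
$$

This applies to $\Pi_b$ for $1\le b\le b^*$. Using the Walsh basis, it also applies to the $J$-dimensional space of functions that are constant on the bins.

*Step 2: linearization.* Put $\xi^{(1)}=M_{[1,K]}/K$ and $\xi^{(2)}=M_{[K+1,2K]}/K$. We show that, w.h.p.,

$$
\bar m^{(l)}=m+\xi^{(l)}+R^{(l)},\qquad \|R^{(l)}\|^2\le C\big(K^{-(\beta\wedge1)}+\ell^6/K\big)=o(K^{-r}),\qquad l=1,2. \tag{5.6}
$$

The last equality holds because $\beta>1/2$ implies $r<\beta\wedge1$.

Let $n_i$ be the number of points of the $l$th half-sample in $I_i$. By (5.2), w.h.p. $|K\nu_i/n_i-1|\le C\ell^2K^{-1/4}$ for all $i$. With (5.3), this gives on $I_i$

$$
|R^{(l)}|\le\operatorname{osc}_{I_i}m+CK^{-1/2}+C\ell^2K^{-1/4}|\xi^{(l)}| .
$$

By (5.5), $\|\xi^{(l)}\|^2\le C\ell^2J/K$ w.h.p. It remains to check that

$$
J^{-1}\sum_i(\operatorname{osc}_{I_i}m)^2\le CJ^{-2(\beta\wedge1)} .
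$$

Since $\beta>1/2$, the function $g-g_0$ in (2.4) is uniformly bounded. Hence so is the polynomial $P+g_0$, and so is its derivative. For $\beta\ge1$ we have $(\operatorname{osc}_{I_i}g)^2\le J^{-1}\int_{I_i}(g')^2$. For $\beta<1$, the rescaled fractional Sobolev embedding gives

$$
(\operatorname{osc}_{I_i}g)^2\le CJ^{1-2\beta}\iint_{I_i\times I_i}\frac{|g(x)-g(y)|^2}{|x-y|^{1+2\beta}}\,dx\,dy .
$$

By Parseval's identity, these integrals sum to at most $C|g|_\beta^2$. This proves (5.6).

*Step 3: the noise energy of a block.* Let $\xi=(\xi^{(1)}+\xi^{(2)})/2$. We show that, w.h.p., for $1\le b\le b^*$,

$$
\|\Pi_b\xi\|^2\le T_b:=\frac{(1+o(1))d_bV+C\ell^{23}}{2K}. \tag{5.7}
$$

Split $[1,2K]$ into $p=\lceil\ell^8\rceil$ consecutive intervals $E_1,\dots,E_p$ whose lengths differ by at most one. Then

$$
4K^2\|\Pi_b\xi\|^2=\sum_{v=1}^p\|\Pi_bM_{E_v}\|^2+2\sum_{v=2}^p\big\langle M_{E_v},\Pi_bM_{E_1\cup\dots\cup E_{v-1}}\big\rangle .
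$$

By (5.4) and (5.5), the second sum is w.h.p. at most $C\ell^{11}K\sqrt{d_b}\le CK(d_b/\ell+\ell^{23})$.

For $y\in I_i$, each Fourier coefficient of $\psi_y$ has modulus at most $1/(J\nu_i)$. Hence $\sigma^2(y)\|\Pi_b\psi_y\|^2\le d_bw(y)$, where $w(y)=\sigma^2(y)/(J\nu_i)^2\le C$. Use $J^{-2}\le\nu_i\int_{I_i}1/\nu$ and the uniform continuity of $\sigma$ on $I$ to obtain

$$
\nu(w)\le\sum_i\max_{I_i}\sigma^2\int_{I_i}\frac1\nu\le(1+o(1))V .
$$

Orthogonality of martingale increments, (5.3) and (2.2) now give

$$
E\big(\|\Pi_bM_{E_v}\|^2\mid\mathcal G_{\min E_v}\big)\le d_b\big(|E_v|\nu(w)+C\big)\le(1+o(1))d_b|E_v|V .
$$

Truncate the variables $\|\Pi_bM_{E_v}\|^2$ at $C\ell^2d_bK/p$. By (5.5), w.h.p. this changes none of them. By the Azuma–Hoeffding inequality, their sum w.h.p. exceeds the sum of their conditional means by at most $C\ell^3d_bK/\sqrt p\le Cd_bK/\ell$. Since $V$ is bounded below, (5.7) follows.

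*Step 4: shrinkage.* For large $K$ we have $P\in U$. Hence $\theta_b:=\Pi_b'm=\Pi_b'g$, and $\|\theta_b\|^2\le A_b$ for $b\ge1$. Since the constants lie in $U_0$ and $j_{b^*+1}\ge K$, we have $\|\Pi_0'm\|^2\le LK^{-2\beta}$. Moreover $\dim U\le C\ell^3$. Applying (5.4) to an orthonormal basis of $U$ and using (5.6), we get w.h.p.

$$
\|\Pi_U(\bar m-m)\|^2+\|\Pi_0'm\|^2=o(K^{-r}). \tag{5.8}
$$

Now let $1\le b\le b^*$. Let $\zeta^{(l)}$ be the projection of $\xi^{(l)}$ onto the orthogonal complement of $\theta_b$ in $H_b\ominus U_b$. By (5.4)–(5.6), w.h.p.

$$
\|\Pi_b'\bar m^{(l)}-\theta_b-\zeta^{(l)}\|\le\|\Pi_bR^{(l)}\|+\frac{C\ell^2}{\sqrt K},\qquad |\langle\zeta^{(1)},\zeta^{(2)}\rangle|\le\frac{C\ell^3\sqrt{d_b}}K\le t_b. \tag{5.9}
$$

For the second bound, note that $\langle\zeta^{(1)},\zeta^{(2)}\rangle=\langle\zeta^{(1)},\xi^{(2)}\rangle$ and that $\zeta^{(1)}$ is $\mathcal G_{K+1}$-measurable.

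Put $F(x,y)=(1-y^2/\|x\|^2)_+x$. Differentiation on $\{\|x\|>y\}$ shows that $F$ is Lipschitz with constant 2 in each argument. The $b$th summand in (2.5) is $F\big(\Pi_b'\bar m,(\|\Pi_b'\Delta\|^2+t_b)^{1/2}\big)$. We replace it by $F(x_b,y_b)$, where

$$
x_b=\theta_b+\tfrac12(\zeta^{(1)}+\zeta^{(2)}),\qquad y_b^2=\tfrac14\|\zeta^{(1)}-\zeta^{(2)}\|^2+t_b .
$$

By (5.9) and (5.6), the squared errors of these replacements sum to $o(K^{-r})$.

Write $\alpha=\|\theta_b\|^2$, $z=\frac14\|\zeta^{(1)}+\zeta^{(2)}\|^2$ and $\delta=t_b-\langle\zeta^{(1)},\zeta^{(2)}\rangle$. Then

$$
\|x_b\|^2=\alpha+z,\qquad y_b^2=z+\delta,\qquad z\le T_b,\qquad 0\le\delta\le2t_b .
$$

If $\alpha\le\delta$, then $F(x_b,y_b)=0$ and its squared distance from $\theta_b$ is $\alpha$. Otherwise the shrinkage factor is $(\alpha-\delta)/(\alpha+z)$, and the squared distance is $(\alpha z+\delta^2)/(\alpha+z)$. In both cases

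$$
\|F(x_b,y_b)-\theta_b\|^2\le\frac{A_bT_b}{A_b+T_b}+\min(A_b,2t_b). \tag{5.10}
$$

For $x\ge1$ we have $\sum_{j_b>x}A_b\le Lx^{-2\beta}$ and $\sum_{j_b\le x}d_b\le Cx$. Taking $x=\ell K^{1-r}$ gives

$$
\sum_{b\le b^*}\min(A_b,2t_b)\le C\ell^6\sqrt x/K+Lx^{-2\beta}=o(K^{-r}).
$$

Taking $x=K^{1-r}$ shows that the sum in (3.1) is $O(K^{-r})$ when $N_n\in\{2K,2K+1\}$. By (5.7), the first term in (5.10) is at most $1+o(1)$ times the $b$th term of that sum, plus $C\ell^{23}/K$. Summing (5.10), and adding the replacement errors and (5.8), we obtain (3.1). $\square$

**Proof of Lemma 4.1.** (i) Homogeneity follows by a change of variable. The norm of $t\mapsto(1+tw)^{-2}$ in $L_{1/r}(0,\infty)$ is $(\beta/(\beta+1))^rw^{-r}$. The first inequality is therefore Minkowski's integral inequality. It is strict for nonconstant $W$, because different values of $w$ give functions that are not proportional. The second inequality follows from Jensen's inequality and the strict convexity of $w\mapsto(1+tw)^{-2}$.

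(ii) The substitution $s(u)=V\tilde s(u/q)$, with $q=(L/V)^{1-r}$, reduces the claim to $L=V=1$. Let $v(t)$ be the Lebesgue measure of $\{s>t\}$. Since $s/(1+Ws)=\int_0^s(1+tW)^{-2}dt$, the objective equals $\int G_Wv$. Furthermore,

$$
\int_0^\infty(\pi u)^{2\beta}s(u)\,du\ge\frac{\pi^{2\beta}}{2\beta+1}\int_0^\infty v(t)^{2\beta+1}dt,
$$

with equality for nonincreasing $s$. By Hölder's inequality, the objective is at most

$$
\Big(\int G_W^{1/r}\Big)^r\Big(\frac{2\beta+1}{\pi^{2\beta}}\Big)^{1-r}=\gamma(\beta)\operatorname{eff}(W)^{-r}.
$$

Equality holds if $v$ is the appropriate multiple of $G_W^{1/(2\beta)}$ and $s$ is its inverse function, extended by zero. This $s$ is continuous on $(0,\infty)$ and vanishes for large $u$. Cutting it off continuously near zero, and using monotone convergence, proves the last assertion.

(iii) The moment bound follows from $\kappa>r$, and the bound on the distribution function passes to $W$. We have $G_{W_n}\to G_W$ pointwise. Also

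$$
G_{W_n}(t)=\int_0^\infty\frac{2t\,P(W_n\le x)}{(1+tx)^3}\,dx\le\min(1,Ct^{-\kappa}).
$$

Since $\kappa/r>1$, dominated convergence applies. $\square$

For the lower bound we must know that the law of $N_n$ is stable on $\mathcal U_n(m_0)$. The laws of the whole path are far apart on this set, so we compare single cycles instead.

**Lemma 5.1.** *Under the assumptions of Theorem 4.1, write $a=a_n(m_0)$. Suppose that $N_n/a\Rightarrow W$ under $P_{m_0}$ along a subsequence. Let $m_n\in\mathcal U_n(m_0)$ be arbitrary. Along that subsequence:*

*(i) $N_n/a\Rightarrow W$ under $P_{m_n}$.*

*(ii) $\int|\nu_{m_n}-\nu_{m_0}|\to0$.*

*(iii) For bounded measurable $w$, $\sum_{k\le N_n}w(Y_k)=N_n\nu_{m_0}(w)+o_P(a)$ under $P_{m_n}$.*

*Proof.* (i) Split both chains as in the proof of Lemma 2.1, with the same $c$. A *segment* is either the initial segment or a cycle. Given $x_0$, a segment $(x_0,\dots,x_{D-1})$ has density

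$$
c\,\mathbf 1_I(x_{D-1})\prod_{t=1}^{D-1}\big(p_m(x_{t-1},x_t)-c\,\mathbf 1_I(x_{t-1})\mathbf 1_I(x_t)\big).
$$

Its number of visits to $I$ is geometric with parameter $c$, and is at least one.

Put $\ell=\log a$. Call a segment *regular* if it has at most $\ell^2$ visits and each of its steps from $I$ ends in $[-\ell,\ell]$. Under either law, a segment is irregular with probability at most

$$
(1-c)^{\ell^2-1}+C\ell^2e^{-\ell^2/C}=o(1/a).
$$

The factors with $x_{t-1}\notin I$ agree under $m_n$ and $m_0$. On a regular segment, each other factor changes by a ratio $1+O(\ell a^{-\eta})$. This follows from the form of the normal density and from $p_m\ge2c$ on $I\times I$. Hence the likelihood ratio of a regular segment is $1+O(\ell^3a^{-\eta})=1+o(1)$, uniformly.

Let $P$ and $P'$ be the two path laws, in either order, with cycle laws $\Lambda$ and $\Lambda'$. The laws of the initial segments are at total variation distance $o(1)$. Also, for some $\delta_n\to0$,

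$$
\Lambda'\ge(1-\delta_n)\Lambda(\,\cdot\mid\text{regular}).
$$

We may thus generate the $P'$-path by drawing each cycle from $\Lambda(\cdot\mid\text{regular})$ with probability $1-\delta_n$, and from a residual law otherwise. Delete the cycles of the second kind.

Fix $x,\epsilon>0$ and put $k=\lceil(x+\epsilon)a\rceil$. With probability $1-o(1)$, the shortened path can be coupled to agree with a $P$-path on the initial segment and the first $k$ cycles. Let $\Xi$ be the number of deleted visits among the first $k$ original cycles. The Cauchy–Schwarz inequality gives $E\Xi\le Ck\sqrt{\delta_n}=o(a)$.

Suppose the original path has $k$ visits before time $n$. Its first $k$ visits lie in the initial segment and the first $k$ cycles. At least $k-\Xi$ of them survive, and deletion can only move them to earlier times. Therefore

$$
P'(N_n\ge(x+\epsilon)a)\le P(N_n\ge xa)+o(1).
$$

Since the order of $P$ and $P'$ was arbitrary, (i) follows.

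(ii) The kernel $Q_m$ consists of one step from $I$, followed by a first-entrance kernel which does not depend on $m|_I$. Hence $\sup_x\|Q_{m_n}(x,\cdot)-Q_{m_0}(x,\cdot)\|_{TV}\le Ca^{-\eta}$. Now use

$$
\nu_{m_n}-\nu_{m_0}=\nu_{m_n}(Q_{m_n}-Q_{m_0})+(\nu_{m_n}-\nu_{m_0})Q_{m_0}
$$

and the fact that $Q_{m_0}$ contracts total variation distances by the factor $1-c$.

(iii) By (2.2), the sums $S_i=\sum_{k\le i}(w(Y_k)-\nu_{m_n}(w))$ satisfy $ES_i^2\le Ci$. Fix $x,\epsilon>0$, and apply Chebyshev's inequality at the multiples of $\lceil\epsilon a\rceil$ below $xa$. Between these points $S_i$ changes by at most $C\epsilon a$. Thus $\max_{i\le xa}|S_i|=o_P(a)$. The claim follows from (i) and (ii). $\square$

**Proof of Theorem 4.1.** Write $a=a_n(m_0)$, $\nu=\nu_{m_0}$ and $V=V_{m_0}$. The variables $N_n/a$ have mean one under $P_{m_0}$, so they are tight. It suffices to prove the bound along any subsequence on which $N_n/a\Rightarrow W$. By (A3) and Lemma 4.1,

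$$
\rho_n(m_0)\sim\gamma(\beta)L^{1-r}V^r\big(a\operatorname{eff}(W)\big)^{-r}. \tag{5.11}
$$

*Step 1: the prior.* Approximate the bounded function $\sigma/\sqrt\nu$ on $I$, boundedly and almost everywhere, by smooth functions $h$ with compact support in $(0,1)$. Then both $\|h\|^2$ and $\nu(h^4/\sigma^2)$ tend to $V$. After multiplication by a constant close to one, we can therefore fix such an $h$ with

$$
\nu(h^4/\sigma^2)=\|h\|^2 \tag{5.12}
$$

and with $\|h\|^2$ as close to $V$ as we wish. Fix also a continuous $s\ge0$, not identically zero, with compact support in $(0,\infty)$ and $\int(\pi u)^{2\beta}s(u)\,du<1$. Put

$$
q=(aL/\|h\|^2)^{1-r},\qquad s_j=a^{-1}s(2|j|/q),\quad j\in\mathbb Z .
$$

For $j\ge1$ let $\phi_j(x)=\sqrt2\cos2\pi jx$ and $\phi_{-j}(x)=\sqrt2\sin2\pi jx$. The prior is the law of $m_0+f$, where

$$
f=h\sum_{j:\,s_j>0}\vartheta_j\phi_j,\qquad \vartheta_j\sim\mathcal N(0,s_j)\ \text{ independent}.
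$$

Only indices $|j|\le Cq$ occur. The Fourier coefficients $h_l$ decrease faster than any power. By Riemann sums and dominated convergence,

$$
E|f|_\beta^2=\sum_l|h_l|^2\sum_j|2\pi(j+l)|^{2\beta}s_j\ \longrightarrow\ L\int_0^\infty(\pi u)^{2\beta}s(u)\,du<L .
$$

Expanding $h$ in its Fourier series also gives $|f|_\beta^2\le Cq^{2\beta}\sum\vartheta_j^2$. Thus $|f|^2_\beta$ is a nonnegative quadratic form in standard normal variables, with bounded trace and with operator norm $O(q^{2\beta}/a)=O(1/q)$. Its variance tends to zero.

Moreover, $E\|f\|_\infty\le Cq/\sqrt a=O(a^{1/2-r})=o(a^{-\eta})$, and $\|f\|^2\le C\sum\vartheta_j^2$. Hence, for a suitable constant $C'$, the event

$$
\Theta_n=\{m_0+f\in\mathcal U_n(m_0),\ \|f\|^2\le C'q/a\}
$$

has prior probability tending to one.

Given an estimator $\widetilde m_n$, project $\widetilde m_n-m_0$ onto the ball $\{\|\cdot\|^2\le C'q/a\}$. On $\Theta_n$ this does not increase the loss. Since $E\|f\|^4=O(q^2/a^2)$, the complement of $\Theta_n$ contributes $o(q/a)$ to the Bayes risk of the projected estimator. Consequently

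$$
\inf_{\widetilde m_n}\sup_{m\in\mathcal U_n(m_0)}E_m\|\widetilde m_n-m\|^2\ge\mathcal B_n-o(q/a), \tag{5.13}
$$

where $\mathcal B_n$ is the minimal Bayes risk for the unrestricted Gaussian prior.

*Step 2: the Bayes risk.* Let $\phi$ be the vector of those $\phi_j$ with $s_j>0$, and define the matrices

$$
H=\int_0^1h^2\phi\phi^\top,\qquad \Gamma=\operatorname{diag}(1/s_j)+\sum_{k\le N_n}\frac{h^2(Y_k)}{\sigma^2(Y_k)}\phi(Y_k)\phi(Y_k)^\top .
$$

The log-likelihood is quadratic in $\vartheta$, so the posterior is Gaussian. Its covariance is $\Gamma^{-1}$, or larger if $I$ has not been visited. Thus $\mathcal B_n\ge E\operatorname{tr}(H\Gamma^{-1})$, with the expectation taken under the joint law of $f$ and the path.

For every symmetric $D$, the matrix $(\Gamma^{-1}-D)\Gamma(\Gamma^{-1}-D)$ is nonnegative definite. Hence $\Gamma^{-1}\succeq2D-D\Gamma D$. We choose the random matrix

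$$
D=\operatorname{diag}(v_j),\qquad v_j=\frac{s_j}{1+N_ns_j}.
$$

Note that $v_j=v_{-j}$, $\phi_j^2+\phi_{-j}^2=2$ and $v_j^2/s_j=v_j-N_nv_j^2$. With $\mathcal K(x)=\sum_jv_je^{2\pi ijx}$, we obtain

$$
\operatorname{tr}(H\Gamma^{-1})\ge\|h\|^2\sum_jv_j+N_n\|h\|^2\sum_jv_j^2-\sum_{k\le N_n}\frac{h^2(Y_k)}{\sigma^2(Y_k)}\int_0^1h^2(x)\mathcal K^2(x-Y_k)\,dx. \tag{5.14}
$$

The integral, evaluated at $Y_k=y$, equals $\sum_l(h^2)_le^{2\pi ily}\sum_jv_jv_{j+l}$. The map $s\mapsto s/(1+N_ns)$ is a contraction, so

$$
0\le\sum_jv_j^2-\sum_jv_jv_{j+l}=\tfrac12\sum_j(v_j-v_{j+l})^2\le\tfrac12\sum_j(s_j-s_{j+l})^2 .
$$

The right side is $O(q/a^2)$ uniformly in $l$, and $o(q/a^2)$ for each fixed $l$. The integral is therefore $h^2(y)\sum v_j^2+o(q/a^2)$, uniformly in $y$ and $N_n$.

Lemma 5.1 holds for arbitrary sequences $m_n$, hence uniformly on $\mathcal U_n(m_0)$. Since $\Theta_n$ has probability tending to one, its parts (i) and (iii) also hold under the joint law. By (5.12),

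$$
\sum_{k\le N_n}\frac{h^4(Y_k)}{\sigma^2(Y_k)}=N_n\|h\|^2+o_P(a).
$$

As $\sum v_j^2=O(q/a^2)$, the last two terms of (5.14) cancel up to $o_P(q/a)$.

Put $\Phi(w)=\int_0^\infty s(u)/(1+ws(u))\,du$, a bounded continuous function of $w\ge0$. Riemann sums give $(a/q)\sum v_j=\Phi(N_n/a)+o(1)$, uniformly in $N_n$. Since the trace in (5.14) is nonnegative,

$$
\liminf\ (a/q)\,\mathcal B_n\ge\|h\|^2E\Phi(W).
$$

Finally, $\|h\|^2q/a=a^{-r}L^{1-r}\|h\|^{2r}$. Let $\|h\|^2\to V$, and maximize over $s$ by Lemma 4.1 (ii). In view of (5.11) and (5.13), this proves the theorem. $\square$

**Proof of Theorem 4.2.** Write $a=a_n(m)$. All $o$-terms refer to $a\to\infty$ and are uniform in the sense of the theorem. By Lemma 4.1, (A3) and (2.3),

$$
E_mN_n^{-r}\le Ca^{-r},\qquad \rho_n(m)\ge a^{-r}/C . \tag{5.15}
$$

The shrinkage factors lie in $[0,1]$, so $\|\widehat m_n\|\le K^{1/4}$. The loss is therefore always at most $C\sqrt{N_n}$.

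Choose $\delta\in(0,1)$ so small that $\kappa(1-\delta)-\delta/2>r$. By (A3), the event $\{N_n\le a^\delta\}$ contributes at most $Ca^{\delta/2-\kappa(1-\delta)}=o(a^{-r})$ to the risk. On its complement, the exceptional events of Theorem 3.1 contribute at most

$$
\sum_{K>a^\delta/2-1}C\sqrt K\,P_m(\Omega_K^c)=o(a^{-r}).
$$

By (5.15), the term $\eta_KN_n^{-r}$ in (3.1) contributes $o(a^{-r})$ there as well.

Fix $\epsilon>0$, and choose $b_0$ such that $(j_{b+1}/j_b)^{2\beta}\le1+\epsilon$ for $b\ge b_0$. The terms of (3.1) with $b<b_0$ sum to at most $C_\epsilon/N_n$. On $\{N_n>a^\delta\}$ they therefore contribute $o(a^{-r})$, again by (5.15).

For the remaining terms, define the nonrandom function $s$ by $s(u)=A_b/d_b$ on $[2j_b,2j_{b+1})$ for $b\ge b_0$, and $s=0$ elsewhere. Then

$$
\sum_{b\ge b_0}\frac{A_b}{1+N_nA_b/(d_bV_m)}=\int_0^\infty\frac{s(u)\,du}{1+N_ns(u)/V_m},
$$

and

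$$
\int_0^\infty(\pi u)^{2\beta}s(u)\,du\le\sum_{b\ge b_0}(2\pi j_{b+1})^{2\beta}A_b\le(1+\epsilon)L .
$$

Lemma 4.1 (ii), with $W=N_n$, now gives

$$
E_m\|\widehat m_n-m\|^2\le(1+\epsilon)^{1-r}\rho_n(m)+o(a^{-r}).
$$

Since $\epsilon$ is arbitrary, (5.15) completes the proof. $\square$

**Proof of Corollary 4.1.** All $m\in\mathcal F$ satisfy (A2). By Lemma 2.1 they satisfy (A3) with common constants.

The densities $p_m(x,\cdot)$, for $x\in I$ and $m\in\mathcal F$, have a common integrable majorant. The law of the entrance time into $I$ from a point outside does not depend on $m\in\mathcal F$. By dominated convergence, the return times are tight, uniformly in $x\in I$ and $m\in\mathcal F$. So is each $\tau_k$, and therefore $\inf_{\mathcal F}a_n(m)\to\infty$. Theorem 4.2 gives the upper bound in (4.2).

For large $n$ we have $\mathcal U_n(m_0)\subset\mathcal F$. All remaining assertions follow from this upper bound and Theorem 4.1, once we show that

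$$
\rho_n(m_n)/\rho_n(m_0)\to1\qquad\text{for every sequence }m_n\in\mathcal U_n(m_0). \tag{5.16}
$$

Put $a=a_n(m_0)$, and pass to a subsequence on which $N_n/a\Rightarrow W$ under $P_{m_0}$. By Lemma 5.1 (i), the same limit holds under $P_{m_n}$. Fatou's lemma gives $\liminf a_n(m_n)/a\ge EW>0$. Together with (A3), this yields $P_{m_n}(N_n\le xa)\le Cx^\kappa$. By Lemma 4.1 (iii), $\operatorname{eff}(N_n)/a\to\operatorname{eff}(W)$ under both laws. Also $V_{m_n}\to V_{m_0}$, by Lemma 5.1 (ii) and (2.2). This proves (5.16). $\square$

**Proof of Corollary 4.2.** (i) Along any subsequence with $N_n/a_n\Rightarrow W$, Lemma 4.1 and Fatou's lemma give

$$
n^*/a_n\to\operatorname{eff}(W)\le EW\le1 .
$$

Equality holds throughout if and only if $W=1$ almost surely. The claim follows by tightness.

(ii) Take any sequence $m_n$ in the class. By Lemma 2.1 (iii), (A3) holds with common constants, and $N_n/a_n\to1$ in probability. Lemma 4.1 (iii) gives $n^*\sim a_n\sim n\pi_{m_n}(I)$. Since $V_m=\pi_m(I)\int_0^1\sigma^2/\pi_m$, the assertion follows from Theorem 4.2. $\square$
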